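# Arithmetic Means and Weak Compactness in $L^1_X$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be any Banach space and $\mu$ a probability measure. We show that a weakly convergent sequence in $L^1_X$ has a subsequence such that, for each further subsequence, the arithmetic means converge weakly in $X$ at almost every point. For separable $X$ this gives a converse, after averaging, to the weak compactness theorem for level sets of convex integral functionals. It also shows that $L^1_X$ has the weak Banach–Saks property whenever $X$ has the Schur property. The proof rests on a version of Komlós's theorem for subadditive arrays with $L^1$-bounded increments.

## §1. Introduction.

Fix a complete probability space $(T,\mathcal A,\mu)$ and a real Banach space $X$ with dual $Y$. Write $L^1_X$ for the space of Bochner summable functions $x:T\to X$. If $H$ is an infinite set of positive integers, let $H(N)$ consist of its first $N$ elements. The *arithmetic means* of a sequence of functions $(x_i)$ along $H$ are

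$$s^H_N(t)=\frac1N\sum_{i\in H(N)}x_i(t). \tag{1}$$

For $X=\mathbb R$, their behavior is described by the theorem of Komlós [12]. If $(x_i)$ is bounded in $L^1$, there are an infinite set $K$ and a summable function $x$ such that, for each infinite $H\subset K$, one has $s_N^H\to x$ almost everywhere.

Our reason for studying (1) in infinite dimensions comes from convex integral functionals. Rockafellar [13, Theorem 4] gave a summability condition on the conjugate of a normal convex integrand $f$ which ensures, for separable reflexive $X$, that the sets

$$\Big\{x\in L^1_X \;\Big|\; I_f(x)=\int_T f(t,x(t))\,\mu(dt)\le\alpha\Big\} \tag{2}$$

are weakly compact. Reflexivity can be replaced by weak compactness of the level sets of $f(t,\cdot)$; related results of Castaing and Valadier are discussed in [13]. How much of the weak compactness in $L^1_X$ is accounted for by such functionals?

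When $X$ is reflexive, all of it is, by the criterion of de la Vallée Poussin. Batt and Hiermeyer [3] showed that integrands independent of $t$ do not suffice in general, even for weakly sequentially complete $X$. An example of Talagrand [19], analyzed further by Rodríguez [14], rules out integrands depending on $t$ as well.

The general positive results use convex combinations whose coefficients depend on the sequence. Talagrand [20] proved that a bounded sequence in $L^1_X$ has convex combinations which, at almost every point, either are weakly Cauchy or eventually behave like the basis of $\ell^1$. Ülger [21] and Diestel, Ruess and Schachermayer [8] characterized weak compactness by the pointwise convergence of convex combinations. Díaz [7] recast this in terms of regular summability methods and examined when the method of Cesàro suffices.

For the means (1) themselves, convergence in norm was obtained by Garling [10] in superreflexive spaces. It can fail even if $X$ has the Banach–Saks property; see Schachermayer [17] and Cembranos [5]. Convergence in the weak topology was obtained by Balder [2] when the values $x_i(t)$ stay in a weakly compact set, and was studied further by Saadoune [16]. Compactness of the values, like separability of $Y$, reduces the problem to countably many linear functionals. Without such an assumption, one subsequence and one null set have to serve for uncountably many functionals.

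We shall show that no assumption on $X$ or on the values is needed. Every weakly convergent sequence in $L^1_X$ has a subsequence along which the conclusion of Komlós holds in the weak topology of $X$. For separable $X$, a bounded set in $L^1_X$ is therefore relatively weakly compact exactly when each of its sequences has a subsequence whose means lie in a set (2) of the kind described above (Theorem 3). Behind this is Talagrand's dichotomy with arithmetic means in place of unspecified convex combinations (Theorem 2).

The new ingredient is a subadditive Komlós theorem (Theorem 1), which allows support functions to be treated in the same way as linear functionals. Its relation to [12] resembles that of Kingman's ergodic theorem [11] to Birkhoff's. The proof combines iterated limits, in the spirit of Brunel and Sucheston [4], with the martingale-difference device of Yurinskii [22]. The transfinite argument in §3 is adapted from Talagrand [20], and its last step is Rosenthal's [15].

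## §2. Subadditive Arrays and Their Means.

By a *subadditive array* we mean a family $\xi=(\xi_I)$ of real-valued measurable functions on $T$, indexed by the finite sets $I$ of positive integers, such that $\xi_\emptyset=0$ and

$$\xi_{I\cup J}\le \xi_I+\xi_J\quad\text{if }\max I<\min J, \tag{3}$$

$$|\xi_{I\cup\{i\}}-\xi_I|\le\eta_i\quad\text{if } i\notin I. \tag{4}$$

Here $(\eta_i)$ is some sequence of finite nonnegative functions which is bounded in $L^1$. An example is $\xi_I=\|\sum_{i\in I}x_i\|$, where $(x_i)$ is bounded in $L^1_X$. It follows from (4) that

$$|\xi_I-\xi_J|\le\sum_{i\in I\triangle J}\eta_i. \tag{5}$$

An infinite set $H$ is *almost contained* in $K$ if $H\setminus K$ is finite. We say that an infinite set $K$ *settles* $\xi$ if there is a summable function $\lambda$ such that, for each infinite $H$ almost contained in $K$,

$$\frac1N\,\xi_{H(N)}\to\lambda\quad\text{almost everywhere.} \tag{6}$$

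The exceptional null set may depend on $H$.

It is enough to verify (6) for $H\subset K$. Indeed, if $H\setminus K$ has $r$ elements, then for large $N$ the set $H(N)$ is the union of $H\setminus K$ and $(H\cap K)(N-r)$, and (5) applies. If $K$ settles $\xi$, so does every infinite set almost contained in $K$, with the same $\lambda$. A diagonal argument therefore extends any statement about settling one array to countably many.

**Theorem 1.** *Given countably many subadditive arrays, every infinite set $K_0$ of positive integers has an infinite subset which settles all of them.*

**Proof.** It suffices to treat one array $\xi$. We begin with the case where $\eta_i\le M$ for all $i$, with $M$ a positive constant.

Let $\mathcal U$ be a free ultrafilter containing $K_0$. Fix $N$. For $0\le k\le N$ and $i_1<\dots<i_k$, define elements of $L^2$ by downward recursion:

$$\Phi_N(i_1,\dots,i_N)=\xi_{\{i_1,\dots,i_N\}},\qquad
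\Phi_{k-1}(i_1,\dots,i_{k-1})=\lim_{i\to\mathcal U}\Phi_k(i_1,\dots,i_{k-1},i).$$

The limits are taken in the weak topology of $L^2$. They exist because all the functions are bounded by $MN$. Denote $\Phi_0$ by $m_N$.

Weak limits preserve inequalities that hold almost everywhere. Taking the iterated limits in (3) thus gives $m_{N+N'}\le m_N+m_{N'}$. By the elementary lemma on subadditive sequences,

$$m_N/N\to\lambda:=\inf_N m_N/N\quad\text{almost everywhere},\qquad |\lambda|\le M. \tag{7}$$

By (5), replacing the $k$th index $i$ by another index $i'$ changes $\Phi_N$ by at most $2M$, as long as both lie between the preceding and the following indices. Pass to the limit in the following indices, and then in $i'$. This gives

$$|\Phi_k(i_1,\dots,i_{k-1},i)-\Phi_{k-1}(i_1,\dots,i_{k-1})|\le 2M. \tag{8}$$

Call an increasing tuple of length $k\le N$ *$N$-good* if

$$\|\Phi_k(i_1,\dots,i_k)-m_N\|_2^2\le 5M^2k. \tag{9}$$

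The empty tuple is $N$-good. Suppose that a tuple of length $k-1<N$ is $N$-good, and append an index $i$. By (8),

$$\|\Phi_k-m_N\|_2^2\le 5M^2(k-1)+4M^2+2\int_T(\Phi_k-\Phi_{k-1})(\Phi_{k-1}-m_N)\,d\mu .$$

The integral tends to $0$ as $i\to\mathcal U$. Hence the indices $i$ for which the longer tuple is $N$-good form a member of $\mathcal U$.

Now choose $n_1<n_2<\cdots$ in $K_0$ successively, subject to the following requirement on $n_j$. For every $N\le j^2$, each $N$-good tuple of length less than $N$ drawn from $n_1,\dots,n_{j-1}$ is to remain $N$-good when $n_j$ is appended. This asks only that $n_j$ belong to finitely many members of $\mathcal U$. By induction on the length, every increasing tuple of at most $N$ elements of $\{n_j\mid j^2\ge N\}$ is then $N$-good.

Put $K=\{n_1,n_2,\dots\}$, and let $H\subset K$ be infinite. The set $I_r=H(r^2+r)\setminus H(r)$ has $r^2$ elements, all of the form $n_j$ with $j>r$. It is therefore $r^2$-good, and

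$$\sum_r\big\|r^{-2}(\xi_{I_r}-m_{r^2})\big\|_2^2\le 5M^2\sum_r r^{-2}<\infty .$$

Together with (7), this shows that $r^{-2}\xi_{I_r}\to\lambda$ almost everywhere. If $r^2\le N<(r+1)^2$, the set $H(N)\triangle I_r$ has at most $2r$ elements, so that $|\xi_{H(N)}-\xi_{I_r}|\le 2Mr$. Thus (6) holds.

For the general case we use the subsequence splitting lemma [1, §5.2]. After shrinking $K_0$, it provides disjoint measurable sets $B_i$ such that the functions $\eta_i'=\eta_i1_{T\setminus B_i}$, $i\in K_0$, are uniformly integrable. For each positive integer $M$, define

$$\xi^M_I(t)=\xi_{\{i\in I\,\mid\,\eta_i(t)\le M\}}(t),\qquad
\zeta^M_I=\sum_{i\in I}\eta_i1_{\{\eta_i>M\}} .$$

Then $\xi^M$ is a subadditive array satisfying (4) with the constant $M$, and $|\xi_I-\xi_I^M|\le\zeta_I^M$.

Apply the first part of the proof to $\xi^M$ and the scalar theorem of Komlós to $\zeta^M$. A diagonal argument gives an infinite $K\subset K_0$ settling all these arrays. Call the limits $\lambda_M$ and $\rho_M$, respectively. Each $t$ lies in at most one $B_i$, so Fatou's lemma yields

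$$\int_T\rho_M\,d\mu\le\sup_{i\in K_0}\int_{\{\eta_i'>M\}}\eta'_i\,d\mu\to0\qquad(M\to\infty).$$

Since $\rho_M$ decreases with $M$, it tends to $0$ almost everywhere. For each infinite $H\subset K$ we have, almost everywhere and for all $M$,

$$\limsup_N\Big|\frac1N\xi_{H(N)}-\lambda_M\Big|\le\rho_M .$$

In particular $|\lambda_M-\lambda_{M'}|\le\rho_M+\rho_{M'}$. Hence $\lambda_M$ converges almost everywhere to a function $\lambda$ for which (6) holds. It is summable because $|\lambda-\lambda_1|\le\rho_1$. ∎

## §3. Measurable Multifunctions and a Dichotomy.

In this section the functions $x_i:T\to X$ need not be strongly measurable. We require only that

$$t\mapsto\Big\|\sum_i c_ix_i(t)\Big\|\ \text{ be measurable for every finitely supported real sequence }(c_i), \tag{10}$$

$$\sup_i\int_T\|x_i(t)\|\,\mu(dt)<\infty. \tag{11}$$

Condition (10) also covers weak\* measurable functions with values in the dual of a separable space.

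Let $Z=\mathbb R^{\mathbb N}$ with the product topology. A closed-valued multifunction $\Gamma:T\to Z$, possibly with empty values, is called measurable if its graph is product measurable. Since $\mu$ is complete, the set

$$\Gamma^{-1}(V)=\{t\mid\Gamma(t)\cap V\ne\emptyset\}$$

is then measurable for every open $V$ [13, Theorem 1].

**Theorem 2.** *Under (10) and (11), there are an infinite set $K$, a measurable partition $T=T_0\cup T_1$, and a function $x^{**}:T_0\to X^{**}$, such that every infinite $H\subset K$ has the following properties.*

(a) *For almost every $t\in T_0$,*

$$\langle s^H_N(t),y\rangle\to\langle x^{**}(t),y\rangle\quad\text{for all }y\in Y .$$

(b) *There are integers $N_1<N_2<\cdots$, independent of $t$, such that for almost every $t\in T_1$ some tail of the sequence $(s^H_{N_k}(t))_k$ is equivalent to the unit vector basis of $\ell^1$.*

**Proof.** Consider the compact sets

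$$\Gamma_0(t)=\{(\langle x_i(t),y\rangle)_i\mid y\in Y,\ \|y\|\le1\}\subset Z .$$

By the Hahn–Banach theorem, $z\in\Gamma_0(t)$ if and only if $\sum c_iz_i\le\|\sum c_ix_i(t)\|$ for all finitely supported rational $(c_i)$. Thus $\Gamma_0$ is measurable, by (10).

Fix a countable base $V_1=Z,V_2,V_3,\dots$ of open sets in $Z$. With any measurable closed-valued $\Gamma\subset\Gamma_0$ we associate the arrays

$$\xi_I^{\pm,j}(t)=\sup\Big\{\pm\sum_{i\in I}z_i\;\Big|\;z\in\Gamma(t)\cap V_j\Big\},\qquad t\in\Gamma^{-1}(V_j), \tag{12}$$

extended by $0$ to the rest of $T$. Within $\Gamma^{-1}(V_j)$, the set where $\xi_I^{\pm,j}>c$ is the inverse image under $\Gamma$ of an open set, so these functions are measurable. They satisfy (3) and (4) with $\eta_i=\|x_i\|$.

For each pair of rationals $a<b$ we construct measurable closed-valued multifunctions $\Gamma^{ab}_\nu$, decreasing with the countable ordinal $\nu$. At the same time we construct infinite sets $K_\nu$. Start with $\Gamma_0^{ab}=\Gamma_0$, and take intersections of the multifunctions at limit ordinals.

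Suppose the $\Gamma_\nu^{ab}$ have been defined. By a diagonal argument and Theorem 1, there is a set $K_\nu$, almost contained in all its predecessors, which settles the arrays (12) of all the $\Gamma_\nu^{ab}$. Fix finite measurable versions $\lambda_\nu^{\pm,j}$ of the limits, suppressing their dependence on $(a,b)$, and put

$$\Gamma^{ab}_{\nu+1}(t)=\Gamma^{ab}_\nu(t)\setminus\bigcup\big\{V_j\mid \lambda_\nu^{+,j}(t)\le b\ \text{ or }\ \lambda_\nu^{-,j}(t)\le -a\big\}. \tag{13}$$

This multifunction again has closed values and a measurable graph.

For fixed $a,b,j$, the number $\mu\big((\Gamma_\nu^{ab})^{-1}(V_j)\big)$ is nonincreasing in $\nu$, and hence constant from some countable ordinal on. There are only countably many triples $(a,b,j)$. So there is a countable ordinal $\gamma$ such that, for almost every $t$ and all $a<b$, the sets $\Gamma^{ab}_\gamma(t)$ and $\Gamma^{ab}_{\gamma+1}(t)$ meet the same $V_j$. For such $t$, (13) implies

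$$\lambda_\gamma^{+,j}(t)>b\quad\text{and}\quad\lambda_\gamma^{-,j}(t)>-a\qquad\text{whenever } V_j\cap\Gamma_\gamma^{ab}(t)\neq\emptyset. \tag{14}$$

Take $K=K_\gamma$. Let $T_0$ be the set where all the $\Gamma_\gamma^{ab}(t)$ are empty, and let $T_1$ be its complement.

Fix an infinite $H\subset K$. Outside one null set, (6) holds along both $H$ and $K$ for all the countably many arrays belonging to the stages $\nu\le\gamma$. We discard this null set, together with the one where (14) may fail. At stage $0$ we have $\xi_I^{+,1}=\|\sum_{i\in I}x_i\|$, so the sequences $s^H_N(t)$ and $s_N^K(t)$ are bounded for each remaining $t$. Write

$$\sigma^H_N(z)=\frac1N\sum_{i\in H(N)}z_i .$$

To prove (a), let $t\in T_0$ and $z\in\Gamma_0(t)$. Let $u$ be the smaller of the lower limits of $\sigma_N^H(z)$ and $\sigma_N^K(z)$, and let $v$ be the larger of their upper limits. Suppose there are rationals with $u<a<b<v$.

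Since $\Gamma_\gamma^{ab}(t)$ is empty, there is $\nu<\gamma$ with $z\in\Gamma_\nu^{ab}(t)\setminus\Gamma_{\nu+1}^{ab}(t)$. Thus $z$ lies in one of the sets $V_j$ removed in (13). But (6) and (12) give

$$\lambda_\nu^{+,j}(t)\ge v>b,\qquad \lambda_\nu^{-,j}(t)\ge -u>-a,$$

so this $V_j$ was not removed. The contradiction shows that $u=v$.

Hence $\langle s_N^H(t),y\rangle$ and $\langle s_N^K(t),y\rangle$ converge to a common limit for every $y\in Y$. Define $x^{**}(t)$ as the weak\* limit of $s_N^K(t)$ where this exists, and as $0$ elsewhere. This definition does not involve $H$, and (a) follows.

To prove (b), enumerate the rational pairs. For $t\in T_1$, let $(a(t),b(t))$ be the first pair for which $\Gamma_\gamma^{ab}(t)$ is nonempty, and denote that set by $\Gamma(t)$. We shall choose integers $1=J_1<J_2<\cdots$ and $N_1<N_2<\cdots$.

Call $t\in T_1$ *$k$-regular* if, for each $j\le J_k$ such that $V_j$ meets $\Gamma(t)$, there are $j',j''\le J_{k+1}$ such that $V_{j'}$ and $V_{j''}$ both meet $\Gamma(t)$ and

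$$V_{j'}\subset V_j\cap\{\sigma^H_{N_k}>b(t)\},\qquad V_{j''}\subset V_j\cap\{\sigma^H_{N_k}<a(t)\}. \tag{15}$$

This is a measurable condition on $t$.

Suppose $J_k$ is given. By (6) and (14), we can take $N_k$ so large that, outside a subset of $T_1$ of measure $2^{-k-1}$, both open sets on the right in (15) meet $\Gamma(t)$ for all the indices $j$ in question. Since the $V_j$ form a base, suitable $j'$ and $j''$ exist for each such $t$. We can therefore take $J_{k+1}$ so large that the points of $T_1$ which are not $k$-regular have measure at most $2^{-k}$.

By the Borel–Cantelli lemma, almost every $t\in T_1$ is $k$-regular for all $k\ge k(t)$. Fix such a $t$ and real numbers $c_k$, $k(t)\le k\le l$. Starting from $V_1=Z$ and applying (15) repeatedly, we find $z\in\Gamma(t)$ with

$$\sigma^H_{N_k}(z)>b(t)\ \text{ if } c_k\ge0,\qquad \sigma^H_{N_k}(z)<a(t)\ \text{ if } c_k<0 .$$

In the same way we find $z'\in\Gamma(t)$ for which the two cases are interchanged. As $z$ and $z'$ belong to $\Gamma_0(t)$,

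$$2\Big\|\sum_k c_ks^H_{N_k}(t)\Big\|\ge\sum_kc_k\big(\sigma^H_{N_k}(z)-\sigma^H_{N_k}(z')\big)\ge\big(b(t)-a(t)\big)\sum_k|c_k| .$$

The corresponding upper estimate holds because the means are bounded. ∎

**Corollary.** *A Banach space $X$ contains no isomorphic copy of $\ell^1$ if and only if, for every bounded sequence in $L^1_X$, there is an infinite $K$ such that for each infinite $H\subset K$ the means $s_N^H(t)$ are weakly Cauchy for almost every $t$.*

**Proof.** If $X$ contains no copy of $\ell^1$, then $T_1$ is null. Conversely, take constant functions whose values are the unit vectors of $\ell^1$. Then $\|s_{2N}^H-s_N^H\|_{\ell^1}=1$ for all $H$ and $N$, whereas weakly Cauchy sequences in $\ell^1$ converge in norm. ∎

## §4. Weak Compactness, With an Application to Schur Spaces.

We return to Bochner summable functions. By *tail combinations* of $(x_i)$ we mean a sequence $u_n\in\operatorname{co}\{x_i\mid i\ge n\}$. The following facts are taken from [8] and [21].

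(A) A bounded set in $L^1_X$ is relatively weakly compact if and only if it is uniformly integrable and each of its sequences has tail combinations converging weakly in $X$ almost everywhere.

(B) A bounded set in a Banach space is relatively weakly compact if each of its sequences has weakly convergent tail combinations.

(C) If $W(t)\subset X$ is weakly compact for every $t$, then any uniformly integrable set of functions $x\in L^1_X$ with $x(t)\in W(t)$ almost everywhere is relatively weakly compact [8, Corollary 2.6].

For separable $X$, call $f:T\times X\to[0,+\infty]$ *admissible* if it is product measurable, each $f(t,\cdot)$ is convex with weakly compact level sets and $f(t,0)=0$, and the conjugate integrand $g$ satisfies condition (39) of [13]. That condition asks that for every $r>0$ there be a summable function $\beta_r$ with

$$g(t,y)\le\beta_r(t)\quad\text{for }\|y\|\le r. \tag{16}$$

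Such an integrand is normal in the sense of [13]. The next result is a known form of the compactness theorem mentioned in §1.

**Proposition 1.** *If $X$ is separable and $f$ is admissible, the sets (2) are weakly compact.*

**Proof.** These sets are convex, and they are closed by Fatou's lemma. From (16) we obtain

$$r\|x(t)\|\le f(t,x(t))+\beta_r(t),$$

so each of them is bounded and uniformly integrable.

Given $k>0$, replace each $x$ in (2) by $0$ on the set where $f(t,x(t))>k$. The new functions form a relatively weakly compact set, by (C). Each replacement takes place on a set of measure at most $\alpha/k$, so the error in $L^1_X$ tends to $0$ uniformly as $k\to\infty$. By Grothendieck's lemma, a set uniformly approximable by relatively weakly compact sets is relatively weakly compact. ∎

**Theorem 3.** *Let $X$ be an arbitrary Banach space. The following properties of a bounded set $C\subset L^1_X$ are equivalent.*

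(a) *$C$ is relatively weakly compact.*

(b) *$C$ is uniformly integrable, and for every sequence $(x_i)$ in $C$ there are $x\in L^1_X$ and an infinite set $K$ such that, for each infinite $H\subset K$,*

$$s_N^H(t)\to x(t)\ \text{ weakly in }X\text{ for almost every }t. \tag{17}$$

*If $X$ is separable, they are also equivalent to:*

(c) *Every sequence in $C$ has a subsequence whose arithmetic means all lie in a single set (2), with $f$ admissible.*

*Moreover, if $x_i\to x$ weakly in $L^1_X$, then $K$ can be chosen so that (17) holds with this $x$.*

**Proof.** We first prove the last assertion. Subtracting $x$, we may assume that $x=0$. Take $K$, $T_1$ and $x^{**}$ from Theorem 2, and let $(N_k)$ be given by part (b) of that theorem for $H=K$.

Let $A_m$ be the set of points $t$ at which

$$\Big\|\sum_{k\ge m}c_ks^K_{N_k}(t)\Big\|\ge\frac1m\sum_{k\ge m}|c_k|$$

for all finitely supported $(c_k)$. Rational coefficients suffice here, so $A_m$ is measurable. The sets $A_m$ cover almost all of $T_1$.

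Every convex combination of the functions $s^K_{N_k}$, $k\ge m$, has norm at least $\mu(A_m)/m$ in $L^1_X$. These functions tend weakly to $0$, so Mazur's theorem forces $\mu(A_m)=0$. Thus $T_1$ is null.

Mazur's theorem also gives tail combinations $u_n$ of $(s_N^K)$ tending to $0$ in $L^1_X$. Passing to a subsequence, we may assume that $\|u_n(t)\|\to0$ almost everywhere. On the other hand, Theorem 2(a) shows that $u_n(t)\to x^{**}(t)$ in the weak\* topology almost everywhere. Hence $x^{**}=0$ almost everywhere, and Theorem 2(a) becomes (17).

It follows from this, the Eberlein–Šmulian theorem and (A) that (a) implies (b). Conversely, the functions $2s_{2N}^K-s_N^K$ are tail combinations of $(x_i)$. Thus (b) implies (a), again by (A).

Now let $X$ be separable, and assume (b). The criterion of de la Vallée Poussin gives a finite nondecreasing convex function $\theta$ on $[0,\infty)$ with

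$$\theta(0)=0,\qquad \lim_{r\to\infty}\theta(r)/r=\infty,\qquad
\alpha:=\sup_{x\in C}\int_T\theta(\|x(t)\|)\,\mu(dt)<\infty .$$

Given a sequence in $C$, choose $K$ as in (b). Let $W(t)$ be the closed absolutely convex hull of $\{s_N^K(t)\mid N\ge1\}$. On the null set where these means do not converge weakly, take $W(t)=\{0\}$ instead.

By Krein's theorem, $W(t)$ is weakly compact. The rational absolutely convex combinations of the means provide a dense sequence of measurable selections, so $W$ has a measurable graph [13, Theorem 1]. Define

$$f(t,v)=\begin{cases}\theta(\|v\|)&\text{if }v\in W(t),\\ +\infty&\text{otherwise.}\end{cases}$$

The level sets of $f(t,\cdot)$ are closed convex subsets of $W(t)$. Condition (16) holds with the constant $\beta_r=\sup_{\tau\ge0}(r\tau-\theta(\tau))$. So $f$ is admissible, and $I_f(s_N^K)\le\alpha$ by the convexity of $\theta$. This proves (c).

Finally assume (c). By Proposition 1, every sequence in $C$ has a subsequence for which some sequence of means $s_{N_k}$ converges weakly in $L^1_X$, and we may assume that $N_k/k\to\infty$. Omit the first $k$ terms from $s_{N_k}$ and renormalize. Since $C$ is bounded, the change tends to $0$ in norm. The resulting functions are weakly convergent tail combinations, and (B) gives (a). ∎

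Uniform integrability is not essential for the pointwise conclusion.

**Corollary.** *Let $(x_i)$ be bounded in $L^1_X$, and suppose that every subsequence has tail combinations converging weakly in $X$ almost everywhere. Then there are $x\in L^1_X$ and an infinite set $K$ such that (17) holds for each infinite $H\subset K$.*

**Proof.** Apply the splitting lemma to $\|x_i\|$. Along a subsequence, we obtain disjoint sets $B_i$ such that the functions $x_i'=x_i1_{T\setminus B_i}$ are uniformly integrable.

For each $t$, the sequences $x_i(t)$ and $x_i'(t)$ differ in at most one term. The hypothesis therefore passes to $(x_i')$, and (A) shows that these functions form a relatively weakly compact set. Apply Theorem 3 to them. Their means differ from those of $(x_i)$ by $O(1/N)$ at each point. ∎

We conclude with two consequences in the norm topology. The space $X$ has the *Schur property* if its weakly convergent sequences converge in norm. It has the *Dunford–Pettis property* if every weakly compact operator on $X$ takes weakly convergent sequences to norm convergent ones.

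**Theorem 4.** *Suppose that $x_i\to x$ weakly in $L^1_X$. There is an infinite set $K$ such that the following statements hold for every infinite $H\subset K$.*

(a) *If $X$ has the Schur property, then $\|s_N^H(t)-x(t)\|\to0$ almost everywhere and in $L^1$. In particular, $L^1_X$ has the weak Banach–Saks property.*

(b) *If $X$ is separable and has the Dunford–Pettis property, then $Ss_N^H\to Sx$ in norm for every weakly compact operator $S$ on $L^1_X$. In particular, every complemented reflexive subspace of $L^1_X$ has the Banach–Saks property.*

**Proof.** Choose $K$ by Theorem 3. The means are uniformly integrable, so (a) follows from (17) and Vitali's theorem.

In (b), the factorization theorem of [6] allows us to assume that $S$ takes its values in a reflexive space $R$. For each $v\in X$, the operator $h\mapsto S(hv)$ from $L^1$ to $R$ is represented by a strongly measurable function $t\mapsto S_tv$ with

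$$\|S_tv\|\le\|S\|\,\|v\|\quad\text{almost everywhere;}$$

see [9, Chapter III]. By restricting $v$ to a countable dense rational subspace and extending by continuity, we can arrange that $S_t:X\to R$ is linear with norm at most $\|S\|$ for almost every $t$. Then

$$Su=\int_TS_tu(t)\,\mu(dt),$$

first for simple functions and hence for all $u\in L^1_X$.

Each $S_t$ is weakly compact, so (17) gives $\|S_t(s_N^H(t)-x(t))\|\to0$ almost everywhere. Vitali's theorem now shows that $Ss_N^H\to Sx$. For the last assertion, take $S$ to be a projection onto the subspace. ∎

For $X=\mathbb R$, the weak Banach–Saks property in Theorem 4(a) is the theorem of Szlenk [18].

**Remark.** The averaging in Theorem 3(c) cannot be dispensed with. Talagrand [19] constructed a separable Schur space $X$ and a weakly null sequence $(x_i)$ in $L^1_X$ such that $(x_i(t))$ has no norm convergent subsequence for any $t$; see the proof of [14, Theorem 2.9].

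Suppose that a subsequence of $(x_i)$ lay in a set (2) with $f$ admissible. By Fatou's lemma, for almost every $t$ infinitely many $x_i(t)$ would lie in one level set of $f(t,\cdot)$. Such a level set is norm compact in a Schur space, a contradiction. We do not determine the spaces $X$ in which the averaging is unnecessary.

For the same $X$, the space $L^1_X$ fails the Dunford–Pettis property [19]. It has also been shown recently that, for a suitable Schur space $X$, the space $L^1_X$ contains a weakly compact set which is not super weakly compact [23]. Theorem 4 shows that weak convergence in these spaces nevertheless yields norm convergence of the arithmetic means along a subsequence.
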